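\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\V}{\operatorname{V}}
\newcommand{\Q}{\operatorname{Q}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Rg}{\operatorname{Reg}}
\newcommand{\ND}{\operatorname{D}}
\newcommand{\Tn}{\mathfrak{t}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Ind}{\mathbf{1}}

\title{Minimax Delegative Reinforcement Learning:\\ optimal regret with logarithmically many delegations}
\author{Claude}
\date{Autonomous unpublished manuscript}

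\begin{document}

\maketitle

\begin{abstract}
In delegative reinforcement learning, an agent faces one of $N$ known Markov decision processes, which may contain traps. It can hand any step to an advisor who always acts safely and acts optimally with probability at least $\epsilon$. For effective horizon $n$, Kosoy (2019) obtained regret $O(n^{3/4})$ with about $n^{1/4}$ delegations. We give a deterministic anytime algorithm with regret
\[O\Big(\sqrt{\tau Nn}+\frac{\tau N}{\epsilon}\ln\Big(e+\frac{\epsilon n}{\tau N}\Big)\Big),\]
where $\tau$ bounds the bias functions of the hypotheses. Almost surely, it never takes an unsafe action and delegates $O(\frac{N}{\epsilon}\ln n)$ times. It needs no model of the advisor. For $\epsilon\le\frac14$ and horizons above an explicit threshold, we show that both terms of the regret bound are optimal up to a universal constant. We also determine the optimal trade-off between regret and delegations. The analysis assumes a finite set of hypotheses.
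\end{abstract}

\section{Introduction}

A learner that is never reset, and whose mistakes may be permanent, cannot find out whether an action is dangerous by trying it. If one hypothesis says that a door leads to perpetual reward and another says that it leads to perpetual loss, then opening the door and leaving it shut each incur linear regret under one of the two. Such a learner needs an outside source of information.

In the \emph{delegative reinforcement learning} (DRL) model of \citet{Kosoy2019}, that source is an advisor. On any step the agent may let the advisor act in its place, and it then sees what the advisor did. The advisor never destroys long-term value, but it need only choose an optimal action with a small probability $\epsilon$. The agent is nevertheless compared with the optimal policy, so imitation is not enough. For $N$ hypotheses and discount $\gamma=1-\alpha$, Kosoy showed that a variant of posterior sampling has normalized regret $O(\alpha^{1/4})$ and delegates on the order of $\alpha^{-1/4}$ times. That algorithm is tuned to $\gamma$, requires each hypothesis to specify the advisor's policy, and accepts a small probability of entering a trap. No lower bound was given.

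Other work on learning with help uses different benchmarks or different kinds of help. \citet{Cohen2020} and \citet{Ebtekar2026} treat general environments and compare the agent with a mentor along the agent's own history; the latter obtain a rate of roughly $n^{2/3}$ in $n$ steps. \citet{Plaut2026} obtain sublinear regret against the mentor in infinite state spaces with irreversible dynamics, under a local generalization assumption. \citet{Maillard2019} obtain $O(\sqrt n)$ ``active regret'', with instance-dependent constants, in a class of multichain environments. Their learner requests $O(\ln n)$ transitions of roll-outs of policies that it specifies. None of these results gives a bound against the optimal policy with Kosoy's advisor, and as far as we know the exponent $1/4$ has not been improved.

When mistakes are recoverable, square-root regret is familiar. \citet{Azar2013} compete with the best of $N$ given policies, assumed to be unichain, with regret of order $\sqrt{Nn\ln n}$ times a bound on the bias span. For weakly communicating tabular environments, regret proportional to the square root of the span is attainable up to logarithmic factors \citep{Zhang2019,Boone2024,Zamir2026}. These average-reward bounds use the fact that the benchmark's long-run reward, the \emph{gain}, is a single number. In DRL the gain depends on the state, and it fluctuates even under optimal play.

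In the present work we determine the minimax regret of DRL. Let $\tau\geq1$ bound the derivative of the value functions with respect to the discount, and put $x:=\tau N\alpha$. We show that the optimal normalized regret has order
\[\sqrt{x}+\frac{x}{\epsilon}\ln\Big(e+\frac{\epsilon}{x}\Big).\]
Thus the correct exponent of $\alpha$ is $1/2$, the leading term has no logarithm, and the quality of the advisor affects only the second term. A single policy attains this rate for all $\gamma$, almost surely avoids every trap, and delegates logarithmically often.

The algorithm follows the most optimistic hypothesis that has passed certain tests. This is an established approach to finite classes \citep{Azar2013,Sunehag2015}. From \citet{Kosoy2019} we take the rule of delegating when the desired action is not known to be safe, and the observation that the gain is a martingale under safe play. The main new difficulty is that the most optimistic hypothesis changes with the state, and each change of hypothesis can cost $\tau$. We control the number of changes by a betting argument, in the spirit of Doob's upcrossing inequality. To avoid logarithmic factors, we let the probability of underestimating the true hypothesis decay only polynomially in the size of the underestimate, an idea that underlies the bandit algorithm of \citet{Audibert2009}.

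Section~\ref{sec:results} sets up the model and states the upper and lower bounds. Appendix~\ref{sec:outline} describes the algorithm and the ideas of the proofs. Appendix~\ref{sec:details} contains the full proofs.

\section{Results}
\label{sec:results}

We mostly keep the notation of \citet{Kosoy2019}. Write $[N]:=\{0,\dots,N-1\}$ and $\alpha:=1-\gamma$. The letter $C$ denotes a universal positive constant, not necessarily the same at each occurrence.

\begin{definition}
A (finite) \emph{Markov decision process} (MDP) $M$ consists of finite sets $\St$ of states and $\A$ of actions, an initial state $s_0$, a transition kernel $\T(\cdot\mid s,a)$ and a reward function $\Rew:\St\to[0,1]$. For $f:\St\to\mathbb{R}$, let $\T_af(s):=\sum_{s'}\T(s'\mid s,a)f(s')$. The normalized optimal values are
\[\V_M(s,\gamma):=\alpha\max_\pi\E^\pi_s\Big[\sum_{t\geq0}\gamma^t\Rew(s_t)\Big],\qquad \Q_M(s,a,\gamma):=\alpha\Rew(s)+\gamma\,\T_a\V_M(\cdot,\gamma)(s).\]
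\end{definition}

We use the following standard facts \citep[Chapters 6 and 10]{Puterman1994}. The function $\V_M(s,\cdot)$ is the maximum of finitely many rational functions that are bounded on $[0,1)$. There is $\gamma_M<1$ such that the set $\A^\star_M(s):=\arg\max_a\Q_M(s,a,\gamma)$ of \emph{Blackwell optimal} actions is the same for all $\gamma\in(\gamma_M,1)$, and $\V_M(s,\cdot)$ is rational on that interval. Hence the quantities below exist and are finite.

\begin{definition}
The \emph{gain}, the \emph{bias} and the set of \emph{safe} actions of $M$ are
\[g_M(s):=\lim_{\gamma\to1}\V_M(s,\gamma),\qquad h_M(s):=\lim_{\gamma\to1}\frac{\V_M(s,\gamma)-g_M(s)}{1-\gamma},\qquad \A^0_M(s):=\arg\max_a\T_ag_M(s).\]
We denote by $\Tn_M(\gamma)$ the largest of the Lipschitz constants of the functions $\V_M(s,\cdot)$ on $[\gamma,1)$.
\end{definition}

For $\gamma>\gamma_M$, this is Kosoy's parameter $\max_s\sup_{\theta\in(\gamma,1)}|\mathrm{d}\V_M(s,\theta)/\mathrm{d}\theta|$. Directly from the definitions, for all $s$ and $\gamma$,
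\begin{equation}
\label{eqn:lipschitz}
|\V_M(s,\gamma)-g_M(s)|\leq\alpha\Tn_M(\gamma),\qquad |h_M(s)|\leq\Tn_M(\gamma).
\end{equation}

On step $t$ the agent sees $s_t$, and either takes a \emph{direct} action in $\A$ or \emph{delegates}. In the second case the advisor chooses the action that is executed, and the agent observes it. Let $\ND_n$ be the number of delegations in the first $n$ steps and $\ND_\infty$ their total number.

\begin{definition}
\label{def:sane}
An \emph{advisor} assigns a distribution on $\A$ to each history. It is \emph{weakly $\epsilon$-sane} for $M$ if, after every history ending in a state $s$, this distribution is supported in $\A^0_M(s)$ and gives probability at least $\epsilon$ to the set $\A^\star_M(s)$. It is \emph{$\epsilon$-sane} if, in addition, the distribution depends only on $s$ and gives probability greater than $\epsilon$ to some single action in $\A^\star_M(s)$.
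\end{definition}

The second notion is Kosoy's. Our upper bound assumes only the first, and our lower bound uses the second.

\begin{definition}
A \emph{hypothesis class} is a list $\{M^k\}_{k\in[N]}$ of MDPs that share $\St$, $\A$, $s_0$ and $\Rew$. We abbreviate the subscript $M^k$ to $k$. Given an advisor for $M^k$, the \emph{regret} of a policy $\pi$ is
\[\Rg^\pi_k(\gamma):=\V_k(s_0,\gamma)-\alpha\E\Big[\sum_{t\geq0}\gamma^t\Rew(s_t)\Big],\]
where the expectation is over the interaction of $\pi$ with $M^k$ and that advisor. An \emph{$(N,\epsilon,\tau,\gamma)$-instance} is a hypothesis class with $\gamma_{M^k}<\gamma$ and $\Tn_k(\gamma)\leq\tau$ for all $k$, together with an $\epsilon$-sane advisor for each $M^k$. The \emph{Bayesian regret} on an instance is $\frac1N\sum_k\Rg_k^\pi(\gamma)$.
\end{definition}

The rates are expressed by
\begin{gather}
\Phi(n):=\sqrt{\tau Nn}+\frac{\tau N}{\epsilon}\ln\Big(e+\frac{\epsilon n}{\tau N}\Big),\\
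x:=\tau N\alpha,\qquad\rho:=\alpha\Phi(1/\alpha)=\sqrt x+\frac x\epsilon\ln\Big(e+\frac\epsilon x\Big).
\end{gather}

\begin{theorem}
\label{thm:upper}
Fix a hypothesis class $\{M^k\}_{k\in[N]}$, $\epsilon\in(0,1)$, $\delta\in[0,1)$, and $\tau\geq1$ with $|h_k(s)|\leq\tau$ for all $k$ and $s$. There is a deterministic policy $\pi^\dagger$, depending only on these data, with the following properties in every $M^k$ and with every advisor that is weakly $\epsilon$-sane for $M^k$.
\begin{enumerate}[i.]
\item Almost surely, the action executed on each step $t$ lies in $\A^0_k(s_t)$.
\item For all $n\geq1$ and all $\gamma\in(0,1)$,
\begin{align}
ng_k(s_0)-\E\Big[\sum_{t<n}\Rew(s_t)\Big]&\leq C\Phi(n)+\delta n,\label{eqn:undiscounted}\\
\Rg_k^{\pi^\dagger}(\gamma)&\leq C\rho+\delta+\alpha\Tn_k(\gamma).\label{eqn:discounted}
\end{align}
\item Almost surely, for all $n\geq 1$ (with $\ln\frac10:=\infty$),
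\begin{equation}
\label{eqn:delegations}
\ND_n\leq\frac N\epsilon\Big(3+\min\Big\{2\ln\frac1\delta,\ 4\ln\Big(e+\frac{\epsilon n}{\tau N}\Big)\Big\}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Taking $\delta=0$ gives an anytime policy with regret $O(\sqrt{1-\gamma})$ and logarithmically many delegations. Taking $\delta>0$ caps the number of delegations over the whole infinite history. By (\ref{eqn:lipschitz}), the theorem applies to every $(N,\epsilon,\tau,\gamma)$-instance with $\tau\geq1$, and there the last term of (\ref{eqn:discounted}) is at most $x\leq\rho$.

For comparison, let $N\geq2$ and $\bar\Tn:=\frac1N\sum_k\Tn_k(\gamma)$. For any $\eta\in(0,1)$ and integer $T\geq1$, Theorem~1 of \citet{Kosoy2019} gives a policy with
\begin{align}
\frac1N\sum_k\Rg_k(\gamma)&\leq C\Big(\eta N+\frac{\bar\Tn}T+\sqrt{\frac{\alpha T\ln N}\eta}+\frac{\alpha T\ln N}{\eta^2}\Big(\frac1\epsilon+|\A|\Big)\Big),\label{eqn:old_regret}\\
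\frac1N\sum_k{\Pr}_k[\ND_\infty>K]&\leq C\Big(\eta N+\frac{\ln N}{K\eta}\Big(\frac1\epsilon+|\A|\Big)\Big)\quad\text{for all }K\geq1.\label{eqn:old_delegations}
\end{align}
Corollary~1 there deduces the worst-case bound $C\big(N^6(\ln N)(\frac1\epsilon+|\A|)(\bar\Tn+1)\alpha\big)^{1/4}$. Although Theorem~\ref{thm:upper} uses a maximum over hypotheses in place of the average $\bar\Tn$, it contains these results.

\begin{corollary}
\label{crl:comparison}
Let $N\geq2$ and $\tau:=N(\bar\Tn+1)$. For every $k$, the policy of Theorem~\ref{thm:upper} satisfies
\begin{equation}
\label{eqn:comparison}
\Rg_k^{\pi^\dagger}(\gamma)\leq C\Big(\frac{N^2(\bar\Tn+1)\alpha}{\epsilon}\Big)^{1/2}+\delta.
\end{equation}
If $\delta=\eta N<1$, it satisfies (\ref{eqn:old_regret}) and (\ref{eqn:old_delegations}) for every $T$, and does so for each $k$ separately.
\end{corollary}

The next theorem shows that Theorem~\ref{thm:upper} cannot be improved. This holds even for Bayesian regret, and for randomized policies that know $\gamma$, know the advisor attached to each hypothesis, and may take unsafe actions.

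\begin{theorem}
\label{thm:lower}
Let $N\geq2$, $\tau\geq1$ and $\epsilon\in(0,\frac14]$. Put $d:=\lceil\log_2N\rceil$ and $\mu:=\min\{1,\tau/d\}$, and assume that $x\leq\epsilon\mu^2$. There are two $(N,\epsilon,\tau,\gamma)$-instances, each with at most four actions, such that the following holds.
\begin{enumerate}[i.]
\item On the first, every policy has Bayesian regret at least $\sqrt x/128$.
\item On the second, every policy has Bayesian regret $R\geq\frac1C\cdot\frac x\epsilon\ln(e+\frac\epsilon x)$, and satisfies
\begin{equation}
\label{eqn:lower_delegations}
\frac1N\sum_k{\Pr}_k\Big[\ND_\infty\geq\frac N{12\epsilon}\ln\frac\mu{288R}\Big]\geq\frac14.
\end{equation}
\end{enumerate}
\end{theorem}

For any $N$, $\tau$ and $\epsilon$, the condition on $x$ holds once $\gamma$ is close enough to $1$. If $\tau\geq d$, it reads $x\leq\epsilon$, which covers the whole range in which $\rho\leq1$. We make no claim of optimality outside the conditions of Theorem~\ref{thm:lower}.

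\begin{corollary}
\label{crl:minimax}
Assume the conditions of Theorem~\ref{thm:lower}. In what follows, regret may be read as Bayesian or as the maximum over $k$, and all implied constants are universal.
\begin{enumerate}[i.]
\item The supremum over $(N,\epsilon,\tau,\gamma)$-instances of the best achievable regret is $\Theta(\rho)$.
\item Suppose that $\tau\geq d$ and $C\rho\leq r\leq10^{-5}$. The least $K$ such that every instance admits a policy with regret at most $r$ and $\ND_\infty\leq K$ almost surely is $\Theta\big(\frac N\epsilon\ln\frac1r\big)$.
\end{enumerate}
\end{corollary}

\appendix

\section{Proof Outline}
\label{sec:outline}

We first describe $\pi^\dagger$. Time is divided into \emph{epochs} $i=0,1,\dots$, where epoch $i$ has $2^i\lceil\tau N\rceil$ steps and uses the parameters
\[\Delta_i:=2^{-i/2},\qquad\beta_i:=\min\Big\{\ln\frac1\delta,\ 2\ln(1+\epsilon2^i)\Big\}.\]
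Within a fixed epoch we write $\Delta$ and $\beta$.

Two things are kept from one epoch to the next. The first is a set $I\subseteq[N]$, initially $[N]$, of the hypotheses under which all the advisor's actions so far were safe. The actions in
\[\Cert(s):=\bigcap_{j\in I}\A^0_j(s)\]
are called \emph{certified}. The second is a real number $y_j$ for each $j\in[N]$, its \emph{debt}, initially $0$. Hypothesis $j$ is \emph{suspended} when $y_j\geq\beta$.

Everything else is reset when an epoch begins. The \emph{levels} of the epoch are the $\ell\in\{0,1,\dots\}$ with $4^\ell\Delta\leq1$. A \emph{candidate} is a pair $c=(j,\ell)$ of a hypothesis $j\in[N]$ and a level. Its \emph{tolerance} and its \emph{score} are
\[z_c:=4^\ell\Delta,\qquad\varphi_c(s):=2+g_j(s)-2z_c\in[0,3].\]
At the start of the epoch, the \emph{live} candidates are those whose hypothesis is not suspended. Each candidate has two statistics, initially $X_c=1$ and $G_c=0$. Each level $m$ has a \emph{register} $B_m$, which can hold one candidate and is initially empty. At most one candidate is the \emph{incumbent}, and initially there is none.

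\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{One step of $\pi^\dagger$, in state $s$.}
\begin{enumerate}[1.]
\item \emph{Appoint.} If there are live candidates, let $c'$ be the first of them, in a fixed order, that maximizes $\varphi_{c'}(s)$. If there is no incumbent, or the incumbent $c$ has $\varphi_c(s)+z_c<\varphi_{c'}(s)$, then make $c'$ the incumbent and write $c'$ into every register $B_m$ with $m$ at least the level of $c'$.

\item \emph{Act.} Let $W:=\A^\star_j(s)$ if there is an incumbent $(j,\ell)$, and $W:=\A$ otherwise. If $W\cap\Cert(s)\neq\varnothing$, take its first action directly. Otherwise delegate, observe the advisor's action $b$, and remove from $I$ every $j'$ with $b\notin\A^0_{j'}(s)$. After a delegation with an incumbent $(j,\ell)$, set
\[y_j\leftarrow y_j+\tfrac\epsilon2-\Ind[I\text{ became smaller}].\]

\item \emph{Update.} Observe the next state $s'$. If the step was direct and there is an incumbent $c=(j,\ell)$, set
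\[X_c\leftarrow X_c\cdot\frac{1-\lambda_ch_j(s')}{1-\lambda_c\big(g_j(s)+h_j(s)-\Rew(s)\big)},\qquad\text{where }\lambda_c:=\frac{z_c}{2\tau}.\]
Whether or not the step was direct, for every live candidate $c=(j,\ell)$ set
\[G_c\leftarrow G_c+\omega_c\big(g_j(s')-g_j(s)\big),\qquad\text{where }\omega_c:=\sum_{m:\,B_m=c}2^{-m}.\]

\item \emph{Delete.} A live candidate $c=(j,\ell)$ is \emph{rejected} if $X_c\geq16$ or $G_c\leq-4\cdot2^{-\ell}$. Delete the rejected candidates and all candidates of suspended hypotheses. A deleted candidate ceases to be live or incumbent, and the registers holding it are emptied.
\end{enumerate}
\end{minipage}}
\medskip

A candidate of level $\ell$ only occupies registers $m\geq\ell$, so its \emph{stake} $\omega_c$ satisfies
\begin{equation}
\label{eqn:stake}
0\leq\omega_c\leq2\cdot2^{-\ell}.
\end{equation}

Let $k$ be the true hypothesis. Safety rests on $I$ alone. A hypothesis leaves $I$ only when it is contradicted outright, so $k$ never leaves. The statistical tests decide only whose advice is followed, and so we can afford to let them fail with constant probability.

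The debts limit delegation. When the agent delegates for hypothesis $j$, that hypothesis predicts an uncertified action with probability at least $\epsilon$, and such an action shrinks $I$. This can happen at most $N-1$ times in total. Hence there are $O(N(1+\beta)/\epsilon)$ delegations, while $k$ is suspended with probability at most $e^{-\beta}$ (Proposition~\ref{prp:debt}).

The statistic $X_c$ checks that the incumbent delivers the gain it promises, up to its tolerance. Before it is rejected, a candidate can fall short by a total of $O(\tau/z_c)$, plus $O(\tau)$ each time it is appointed or interrupted by a delegation (Proposition~\ref{prp:shortfall}). Candidates of the true hypothesis are rejected with conditional probability at most $1/8$, and each rejection multiplies its tolerance by $4$. Its final tolerance therefore has expectation $O(\Delta)$ (Proposition~\ref{prp:rejection}).

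The central step is to count appointments. If the gains were constant, the incumbent would change only on deletion. In general the scores may overtake one another many times. Think of register $m$ as a stake $2^{-m}$ placed on the score of the candidate it holds. An appointment moves stakes to the highest score, and so increases their total value. This value is bounded, so frequent appointments must be offset by losses during state transitions. These losses are recorded in the $G_c$, and step~4 limits them. The outcome is that an epoch has $O(N/\Delta)$ appointments on every trajectory (Proposition~\ref{prp:appointments}). The geometric stakes prevent the number of levels from entering this bound.

Altogether, $n$ steps of an epoch have regret $O(\Delta n+\tau N/\Delta)+ne^{-\beta}$, plus $O(\tau)$ per delegation. Summing over epochs gives Theorem~\ref{thm:upper}.

The first instance in Theorem~\ref{thm:lower} simulates an $N$-armed bandit in which a pull lasts about $\tau$ steps. Its analysis follows the method of \citet{Auer2002}, which \citet{Jaksch2010} adapted to MDPs. The arms are placed on a de Bruijn-type graph, so that an uninformative advisor is sane even for constant $\epsilon$. In the second instance there are about $N/2$ doors, at most one of which is not a trap. The agent must ask about $\epsilon^{-1}\ln(1/R)$ times at a typical door before giving up on it, and each request costs about $\tau$.

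\section{Proof Details}
\label{sec:details}

\begin{proposition}
\label{prp:bellman}
In any MDP $M$, if $a\in\A^0_M(s)$ then $\T_ag_M(s)=g_M(s)$. If $a\in\A^\star_M(s)$, then $a\in\A^0_M(s)$ and
\begin{equation}
\label{eqn:bellman}
\T_ah_M(s)=g_M(s)+h_M(s)-\Rew(s).
\end{equation}
\end{proposition}

\begin{proof}
These are the standard optimality equations. Omit the subscript $M$. As $\gamma\to1$ we have $\V(s,\gamma)=g(s)+\alpha h(s)+o(\alpha)$, and therefore
\[\Q(s,a,\gamma)=\T_ag(s)+\alpha\big(\Rew(s)-\T_ag(s)+\T_ah(s)\big)+o(\alpha).\]
Since $\V=\max_a\Q$, we get $g(s)=\max_a\T_ag(s)$, which is the first claim. For $a\in\A^\star(s)$ we have $\Q(s,a,\gamma)=\V(s,\gamma)$ near $\gamma=1$, and the second claim follows by comparing coefficients.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:upper}, fix the true hypothesis $k$ and a weakly $\epsilon$-sane advisor, and run $\pi^\dagger$. Let $\F_t$ be generated by the observations up to and including $s_t$. The incumbent, the stakes and the agent's decision on step $t$ are $\F_t$-measurable. We will use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.

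\begin{proposition}
\label{prp:safety}
Almost surely, $k\in I$ at all times and every executed action is safe in $M^k$. The process $g_k(s_t)$ is an $(\F_t)$-martingale.
\end{proposition}

\begin{proof}
The advisor's actions are safe in $M^k$, so $k$ is never removed from $I$. Direct actions therefore lie in $\Cert(s_t)\subseteq\A^0_k(s_t)$. The last claim follows from Proposition~\ref{prp:bellman}.
\end{proof}

\begin{proposition}
\label{prp:debt}
Almost surely, epochs $0,\dots,i$ together contain at most $\frac N\epsilon(3+2\beta_i)$ delegations. The probability that $k$ is suspended at any time in epoch $i$ is at most $e^{-\beta_i}$.
\end{proposition}

\begin{proof}
Consider the delegations in epochs $0,\dots,i$. Let $f_j$ count those made with an incumbent of hypothesis $j$, let $u_j$ count those among them that shrink $I$, and let $f_\varnothing$ count those made without an incumbent. In the last case $\Cert(s)=\varnothing$, so $I$ shrinks whatever the advisor does. Hence $f_\varnothing+\sum_ju_j\leq N-1$.

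The debt $y_j$ changes only when it is below the current threshold, and the thresholds are positive and nondecreasing. Thus $\frac\epsilon2f_j-u_j=y_j\leq\beta_i+\frac\epsilon2$ at the end of epoch $i$. It follows that
\[f_\varnothing+\sum_jf_j\leq\frac2\epsilon\Big(N\beta_i+\frac{N\epsilon}2+N-1\Big)\leq\frac N\epsilon(3+2\beta_i).\]

On a step that changes $y_k$, we have $\A^\star_k(s)\cap\Cert(s)=\varnothing$. With conditional probability at least $\epsilon$, the advisor picks an action in $\A^\star_k(s)$, and then $I$ shrinks. So $e^{y_k}$ is multiplied by a factor whose conditional mean is at most
\[e^{\epsilon/2}\big(1-\epsilon(1-e^{-1})\big)\leq1.\]
Hence $e^{y_k}$ is a supermartingale over the whole history, and Ville's inequality gives the second claim.
\end{proof}

The remaining propositions concern a single epoch.

\begin{proposition}
\label{prp:appointments}
On every trajectory, the epoch contains at most $32N/\Delta$ appointments.
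\end{proposition}

\begin{proof}
Define the potential
\[\Psi:=\sum_{m:\,B_m\text{ nonempty}}2^{-m}\varphi_{B_m}(s)=\sum_c\omega_c\varphi_c(s),\]
where $s$ is the current state. It starts at $0$ and never exceeds $6$. It changes in three ways.

At an appointment, no term of the first sum decreases. Indeed, registers hold only live candidates, scores are nonnegative, and the appointee has the highest live score. Let $J$ be the total increase of $\Psi$ at appointments.

At a state transition, $\Psi$ changes by the sum of the increments of the $G_c$. For $c$ of level $\ell$, we have $G_c>-4\cdot2^{-\ell}$ before each update. By (\ref{eqn:stake}), the final value of $G_c$ is at least $-6\cdot2^{-\ell}$.

At the deletion of a candidate $c$ of level $\ell$, which happens at most once, $\Psi$ falls by at most $3\omega_c\leq6\cdot2^{-\ell}$.

Adding up these changes gives
\begin{equation}
\label{eqn:jumps}
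J\leq6+N\sum_{\ell\geq0}12\cdot2^{-\ell}\leq30N.
\end{equation}

Now split the sequence of appointments into maximal consecutive runs along which the level strictly increases. Consider a run whose last appointee $c$ has level $\ell$. Its length is at most $\ell+1\leq2^\ell$. There are two cases.

In the first case, $c$ remains incumbent until it is deleted or the epoch ends. This happens at most once for each candidate. Since $2^\ell\leq2^{-\ell}/\Delta$ for every level, such runs have total length at most $2N/\Delta$.

In the second case, $c$ is displaced in step~1 by some $c'$ with $\varphi_{c'}(s)>\varphi_c(s)+z_c$. The run is maximal, so $c'$ has level at most $\ell$ and is written into $B_\ell$. That register held $c$, because $c$ was the latest appointee and was still live. This appointment therefore increases $\Psi$ by at least $2^{-\ell}z_c=2^\ell\Delta$, which is at least $\Delta$ times the length of the run. By (\ref{eqn:jumps}), such runs have total length at most $30N/\Delta$.
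\end{proof}

A \emph{stretch} of a candidate $c$ is a maximal interval of consecutive direct steps on which $c$ is the incumbent.

\begin{proposition}
\label{prp:shortfall}
Fix an initial segment of the epoch and a candidate $c=(j,\ell)$. Suppose that within this segment $c$ has $\nu_c$ stretches, with union $S_c$. On every trajectory,
\[\sum_{t\in S_c}\big(g_j(s_t)-\Rew(s_t)-z_c\big)\leq\frac{8\tau}{z_c}+4\tau\nu_c.\]
\end{proposition}

\begin{proof}
Write $\lambda:=\lambda_c$, $p_t:=1-\lambda h_j(s_t)$ and $\xi_t:=g_j(s_t)-\Rew(s_t)\in[-1,1]$. On a step $t\in S_c$, the statistic $X_c$ is multiplied by $p_{t+1}/(p_t-\lambda\xi_t)$. We have $\lambda\tau\leq\frac12$, and (\ref{eqn:bellman}) for $M^j$ gives $|g_j+h_j-\Rew|\leq\tau$. So $p_t$ and $p_t-\lambda\xi_t$ lie in $[\frac12,\frac32]$. Each factor is thus positive and at most $3$. As $X_c<16$ before each update, we always have $\ln X_c<\ln48<4$.

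Using $-\ln(1-u)\geq u$ and $|1/p_t-1|\leq2\lambda\tau=z_c$, we get
\[\ln\frac{p_{t+1}}{p_t-\lambda\xi_t}=\ln\frac{p_{t+1}}{p_t}-\ln\Big(1-\frac{\lambda\xi_t}{p_t}\Big)\geq\ln\frac{p_{t+1}}{p_t}+\lambda(\xi_t-z_c).\]
The terms $\ln(p_{t+1}/p_t)$ telescope over a stretch. Their sum is at least $-4\lambda\tau$, since the logarithm is $2$-Lipschitz on $[\frac12,\frac32]$. Hence
\[4>\lambda\sum_{t\in S_c}(\xi_t-z_c)-4\lambda\tau\nu_c,\]
and we divide by $\lambda=z_c/(2\tau)$.
\end{proof}

\begin{proposition}
\label{prp:rejection}
The candidates of hypothesis $k$ rejected during the epoch are $(k,0),\dots,(k,L-1)$ for some random $L\geq0$, and $\E[4^L]\leq2$.
\end{proposition}

\begin{proof}
Let $\sigma_\ell$ be the step on which $(k,\ell)$ is first appointed in the epoch, or $\infty$ if there is none. This is a stopping time. Before it, the statistics of $(k,\ell)$ keep their initial values, so rejection requires $\sigma_\ell<\infty$.

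The score of $(k,\ell+1)$ is strictly below that of $(k,\ell)$ in every state, and suspension removes both together. So $(k,\ell+1)$ can be appointed only after $(k,\ell)$ has been rejected. This proves the first claim, and shows that $\sigma_\ell<\infty$ implies $L\geq\ell$.

Let $c=(k,\ell)$, and condition on $\F_{\sigma_\ell}$ on the event $\sigma_\ell<\infty$. We regard the statistics as frozen after deletion and after the epoch ends. Whenever $X_c$ is updated, the executed action lies in $\A^\star_k(s_t)$. By (\ref{eqn:bellman}), the factor has conditional mean $1$. So $X_c$ is a positive martingale, and it reaches $16$ with probability at most $1/16$.

By Proposition~\ref{prp:safety}, $G_c$ is a martingale transform of $g_k(s_t)$. Let $s_v$ be the state reached at the end of the epoch. By (\ref{eqn:stake}) and the orthogonality of martingale increments, the final value of $G_c$ satisfies
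\[\E[G_c^2\mid\F_{\sigma_\ell}]\leq4^{1-\ell}\operatorname{Var}\big(g_k(s_v)\mid\F_{\sigma_\ell}\big)\leq4^{-\ell},\]
since $g_k$ takes values in $[0,1]$. By Kolmogorov's maximal inequality for martingales, $G_c$ ever falls to $-4\cdot2^{-\ell}$ or below with probability at most $1/16$.

Therefore $\Pr[L\geq\ell+1]\leq\frac18\Pr[\sigma_\ell<\infty]\leq\frac18\Pr[L\geq\ell]$. We conclude that $\E[4^L]\leq\sum_{\ell\geq0}4^\ell8^{-\ell}=2$.
\end{proof}

\begin{proposition}
\label{prp:epoch}
Let $S$ be a fixed initial segment of the epoch, and let $\ND_S$ be the number of delegations in it. Then
\[\E\Big[\sum_{t\in S}\big(g_k(s_t)-\Rew(s_t)\big)\Big]\leq4\Delta|S|+\frac{139\tau N}\Delta+5\tau\E[\ND_S]+e^{-\beta}|S|.\]
\end{proposition}

\begin{proof}
Each summand is at most $1$. By Proposition~\ref{prp:debt}, the trajectories on which $k$ is suspended at some time in the epoch contribute at most $e^{-\beta}|S|$. By Proposition~\ref{prp:rejection}, it suffices to show that on the other trajectories
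\begin{equation}
\label{eqn:pathwise}
\sum_{t\in S}\big(g_k(s_t)-\Rew(s_t)\big)\leq2\cdot4^L\Delta|S|+\frac{139\tau N}\Delta+5\tau\ND_S.
\end{equation}
This is trivial if $4^L\Delta>1$. Otherwise $(k,L)$ is a candidate that stays live throughout the epoch. After step~1 there is then always an incumbent $c=(j,\ell)$, and $\varphi_c(s_t)+z_c\geq\varphi_{(k,L)}(s_t)$. Equivalently,
\[g_k(s_t)-\Rew(s_t)\leq2\cdot4^L\Delta+\big(g_j(s_t)-\Rew(s_t)-z_c\big).\]
We sum this over the direct steps and apply Proposition~\ref{prp:shortfall}. We have
\[\sum_c\frac{8\tau}{z_c}\leq\frac{8\tau N}\Delta\sum_{\ell\geq0}4^{-\ell}\leq\frac{11\tau N}\Delta.\]
Every stretch begins with an appointment or immediately after a delegation. So Proposition~\ref{prp:appointments} gives $\sum_c\nu_c\leq32N/\Delta+\ND_S$. Finally, the delegation steps themselves contribute at most $\ND_S\leq\tau\ND_S$. Together these give (\ref{eqn:pathwise}).
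\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part~i is Proposition~\ref{prp:safety}.

Suppose that step $n-1$ lies in epoch $i^*$. Then $n>(2^{i^*}-1)\tau N$, so
\[2^{i^*}\leq1+\frac n{\tau N},\qquad\beta_{i^*}\leq\min\Big\{\ln\frac1\delta,\ 2\ln\Big(e+\frac{\epsilon n}{\tau N}\Big)\Big\}.\]
Part~iii now follows from Proposition~\ref{prp:debt}.

Let $R(n)$ be the left hand side of (\ref{eqn:undiscounted}). If $n<\tau N$, then $R(n)\leq n\leq\Phi(n)$. Assume that $n\geq\tau N$. By Proposition~\ref{prp:safety}, $\E[g_k(s_t)]=g_k(s_0)$ for all $t$. We may therefore bound $R(n)$ by summing Proposition~\ref{prp:epoch} over epochs $0,\dots,i^*$, truncating the last. Using $\lceil\tau N\rceil\leq2\tau N$ and $e^{-\beta_i}\leq\delta+(1+\epsilon2^i)^{-2}$, we obtain
\[R(n)\leq147\tau N\sum_{i\leq i^*}2^{i/2}+5\tau\E[\ND_n]+\delta n+2\tau N\sum_{i\geq0}\frac{2^i}{(1+\epsilon2^i)^2}.\]
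The first term is at most $C\sqrt{\tau Nn}$, because $2^{i^*}\leq2n/(\tau N)$. The second is at most $C\Phi(n)$ by part~iii. The last series is at most $\sum_i\min\{2^i,\epsilon^{-2}2^{-i}\}\leq4/\epsilon$. This proves (\ref{eqn:undiscounted}).

Let $H$ be a geometric random variable with $\Pr[H=n]=\alpha\gamma^{n-1}$ for $n\geq1$. Then $\Pr[H>t]=\gamma^t$ and $\E[H]=1/\alpha$. Since $\Phi$ is concave,
\[g_k(s_0)-\alpha\E\Big[\sum_{t\geq0}\gamma^t\Rew(s_t)\Big]=\alpha\E[R(H)]\leq C\alpha\Phi(1/\alpha)+\delta.\]
Together with (\ref{eqn:lipschitz}), this gives (\ref{eqn:discounted}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:comparison}]
The choice of $\tau$ is admissible, because $|h_k|\leq\Tn_k(\gamma)\leq N\bar\Tn$. Put $v:=x/\epsilon=N^2(\bar\Tn+1)\alpha/\epsilon$. If $v>1$, then (\ref{eqn:comparison}) is trivial. If $v\leq1$, then $\rho\leq\sqrt v+v\ln(e+1/v)\leq C\sqrt v$ and $\alpha\Tn_k(\gamma)\leq v$, so (\ref{eqn:comparison}) follows from (\ref{eqn:discounted}).

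Now let $\delta=\eta N<1$, and let $b$ be the expression multiplying $C$ in (\ref{eqn:old_regret}). We may assume that $b\leq1$. Then $\eta N\leq b$, $\bar\Tn+1\leq2T$ and $\alpha T/(\eta^2\epsilon)\leq b/\ln2$. Hence
\[v\leq2(\eta N)^2\frac{\alpha T}{\eta^2\epsilon}\leq3b^3,\]
and (\ref{eqn:comparison}) bounds the regret by $Cb$. Next, $u(3+2\ln\frac1u)\leq3$ for $u\in(0,1]$, so (\ref{eqn:delegations}) gives $\ND_\infty\leq3/(\eta\epsilon)$ almost surely. Thus $\Pr_k[\ND_\infty>K]\leq3/(K\eta\epsilon)$, which implies (\ref{eqn:old_delegations}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m:=\lfloor\tau\rfloor\geq\tau/2$. Since $d+m\leq N-1+\tau\leq\tau N$ and $x\leq\frac14$, we have
\begin{equation}
\label{eqn:small}
\alpha\leq m\alpha\leq\tfrac18,\qquad\gamma^{d+m}\geq1-x\geq\tfrac34.
\end{equation}
Both instances use a set $[N]$ of \emph{positions} and two \emph{moves} $a\in\{0,1\}$, where move $a$ takes position $w$ to $2w+a\bmod N$. Since $2^d\geq N$, any position can be reached from any other in at most $d$ moves. Let $\operatorname{dist}(w,k)\leq d$ be the least number of moves from $w$ to $k$.

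In every MDP below there is a stationary policy that, from every state, maximizes the expected reward at all times simultaneously. Consequently $\V(s,\theta)-\Q(s,a,\theta)$ is $1-\theta$ times a power series in $\theta$ with nonnegative coefficients. It vanishes for one $\theta\in(0,1)$ if and only if it vanishes for all, so we may take $\gamma_M=0$.

\medskip
\emph{The first instance.} Put $\zeta:=\sqrt x/16\leq\mu/32$. A state $(w,p,b)\in[N]\times[m]\times\{0,1\}$ consists of a position, a phase and a bit. Its reward is $b$, and the initial state is $(0,0,0)$. The actions are the two moves and \textsf{stay}, which keeps the position. Every step increases the phase by $1$ modulo $m$. If the new phase is $0$, the bit is redrawn: in $M^k$ it equals $1$ with probability $\frac12+\zeta\Ind[w'=k]$, where $w'$ is the new position. Otherwise the bit is kept. All the advisors choose uniformly among the three actions.

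In $M^k$ it is optimal to take a shortest path to $k$ and stay there. Starting from $(w,p,b)$, let $n_0\leq m$ be the time of the first draw, and let $n_1\leq d+m$ be the time of the first draw not earlier than $\operatorname{dist}(w,k)$. Then
\[\V_k((w,p,b),\theta)=b(1-\theta^{n_0})+\tfrac12\theta^{n_0}+\zeta\theta^{n_1}.\]
So $\Tn_k(\gamma)\leq m/2+\zeta(d+m)\leq\tau$. The gain is constant, so every action is safe. As $\frac13>\epsilon$, the advisors are $\epsilon$-sane.

Fix a policy. For $i\geq1$, let $W_i$ be the position at time $im$, and let $q_i:=\gamma^{im}(1-\gamma^m)$ be the discounted weight of the $i$-th draw. By the formula for $\V_k$ and (\ref{eqn:small}),
\begin{equation}
\label{eqn:bandit}
\Rg_k(\gamma)\geq\zeta\Big(\frac34-\sum_{i\geq1}q_i{\Pr}_k[W_i=k]\Big).
\end{equation}
Let $\Pr_\varnothing$ be the law of the history when all draws are fair. Restrict the laws to the history up to and including $W_i$, but excluding the $i$-th draw. By the chain rule, the Kullback--Leibler divergence $D_{\mathrm{KL}}(\Pr_\varnothing\Vert\Pr_k)$ of these restrictions equals
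\[-\tfrac12\ln(1-4\zeta^2)\sum_{i'<i}{\Pr}_\varnothing[W_{i'}=k]\leq4\zeta^2\sum_{i'<i}{\Pr}_\varnothing[W_{i'}=k].\]
The sum of these divergences over $k$ is at most $4\zeta^2i$. Pinsker's and Jensen's inequalities give
\[\frac1N\sum_k{\Pr}_k[W_i=k]\leq\frac1N+\zeta\sqrt{\frac{2i}N}.\]
We have $\sum_iq_i\leq1$ and $\sum_iiq_i=1/(\gamma^{-m}-1)\leq1/(m\alpha)$, so $\sum_iq_i\sqrt i\leq(m\alpha)^{-1/2}$. Also $Nm\alpha\geq x/2$. Averaging (\ref{eqn:bandit}) over $k$, we find that the Bayesian regret is at least
\[\zeta\Big(\frac34-\frac12-\frac{2\zeta}{\sqrt x}\Big)=\frac{\sqrt x}{128}.\]

\medskip
\emph{The second instance.} Put $\kappa:=\mu/8$ and $N':=\lfloor N/2\rfloor\geq N/3$. The states are the positions, with reward $\frac12$; waiting states $u_1,\dots,u_m$, with reward $0$; and two absorbing states, \textsf{hell} with reward $0$ and \textsf{heaven} with reward $\frac12+\kappa$. The initial state is position $0$. The actions are the two moves, \textsf{wait} and \textsf{jump}. From a position, \textsf{wait} leads to $u_m$. Under every action, $u_i$ leads to $u_{i-1}$ for $i>1$, and $u_1$ leads to position $0$. From a position, \textsf{jump} leads to \textsf{hell}. The advisor chooses uniformly among the two moves and \textsf{wait}.

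This describes the \emph{null} hypothesis, which we use for all indices $k\geq N'$.\footnote{If distinct hypotheses are desired, let their advisors differ in \textsf{hell}. This does not affect the argument.} For $k<N'$ we make two changes, both at position $k$. There, \textsf{jump} leads to \textsf{heaven}, and the advisor plays \textsf{jump} with probability $2\epsilon$ and otherwise acts as before.

Under the null hypothesis it is optimal to keep moving. The value is $\frac12$ at a position and $\frac12\theta^i$ at $u_i$. For $k<N'$, it is optimal to take a shortest path to $k$ and jump, and
\[\V_k(w,\theta)=\tfrac12+\kappa\theta^{\operatorname{dist}(w,k)+1},\qquad\V_k(u_i,\theta)=\theta^i\V_k(0,\theta).\]
In all cases $\Tn_k(\gamma)\leq m/2+\kappa(m+d+1)\leq\tau$. The only unsafe actions are jumps from a position to \textsf{hell}, which the advisors never make. In every state they play some optimal action with probability at least $\min\{\frac13,2\epsilon\}>\epsilon$. So they are $\epsilon$-sane.

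Fix a policy with Bayesian regret $R$. Write $\Pr_\varnothing$, $\E_\varnothing$ and $R_\varnothing$ for the law, expectation and regret under the null hypothesis. Then
\begin{equation}
\label{eqn:split}
R\geq\frac12R_\varnothing,\qquad R\geq\frac1{3N'}\sum_{k<N'}\Rg_k(\gamma).
\end{equation}
If $R>\frac1{80}$, both claims are trivial: $\frac x\epsilon\ln(e+\frac\epsilon x)$ is bounded for $x\leq\epsilon$, and the threshold in (\ref{eqn:lower_delegations}) is negative. So assume that $R\leq\frac1{80}$.

Let $n:=\lceil1/\alpha\rceil$. By (\ref{eqn:small}), $(n+m)\alpha\leq\frac54$ and $-\ln\gamma\leq\frac87\alpha$. Hence $\gamma^n\leq e^{-1}$ and $\gamma^{n+m}\geq e^{-10/7}>\frac15$. Let $U$ be the event that $s_n$ is neither \textsf{hell} nor \textsf{heaven}. Let $F_w$ be the number of delegations at position $w$ in the first $n$ steps, let $F:=\sum_wF_w$, and let $K$ be a median of $F$ under $\Pr_\varnothing$.

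Under the null hypothesis, the reward never exceeds the optimal reward $\frac12$. Outside $U$ it is $0$ from time $n$ on, so $R_\varnothing\geq\frac1{10}\Pr_\varnothing[U^c]$. By (\ref{eqn:split}), $\Pr_\varnothing[U]\geq\frac34$. Moreover, each delegation counted by $F$ leads with probability $\frac13$ to $m$ steps of zero reward. These intervals are disjoint and end by time $n+m$. Since $\E_\varnothing[F]\geq K/2$,
\begin{equation}
\label{eqn:many}
R\geq\frac12R_\varnothing\geq\frac12\cdot\frac{\alpha m}{10}\cdot\frac{\E_\varnothing[F]}3\geq\frac{\alpha\tau K}{240}.
\end{equation}

Now let $k<N'$. No trajectory earns more than the optimal one at any time. The optimal trajectory earns $\frac12+\kappa$ from time $d+1$ on, whereas on $U$ the agent earns at most $\frac12$ through time $n$. Therefore
\[\Rg_k(\gamma)\geq\kappa(\gamma^{d+1}-\gamma^{n+1}){\Pr}_k[U]\geq\frac\kappa3{\Pr}_k[U].\]
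An $n$-step history in $U$ contains no jump from a position. Its probability under hypothesis $k$ is thus its null probability times $(1-2\epsilon)^{F_k}\geq e^{-4\epsilon F_k}$. By convexity, and since $\Pr_\varnothing[U\cap\{F\leq K\}]\geq\frac14$,
\[\frac1{N'}\sum_{k<N'}{\Pr}_k[U]\geq\E_\varnothing\big[\Ind_Ue^{-4\epsilon F/N'}\big]\geq\frac14e^{-12\epsilon K/N}.\]
With (\ref{eqn:split}), this gives
\begin{equation}
\label{eqn:few}
R\geq\frac\mu{288}e^{-12\epsilon K/N}.
\end{equation}
So $K\geq\frac N{12\epsilon}\ln\frac\mu{288R}$. At least half of the hypotheses are null, and $\Pr_\varnothing[F\geq K]\geq\frac12$. This proves (\ref{eqn:lower_delegations}).

Finally, put $v:=x/\epsilon\leq\mu^2\leq1$. If $\epsilon K/N\geq\frac1{48}\ln(e+\frac1v)$, then (\ref{eqn:many}) gives $R\geq\frac1Cv\ln(e+\frac1v)$. Otherwise, (\ref{eqn:few}) gives
\[R\geq\frac{\sqrt v}{288}\Big(e+\frac1v\Big)^{-1/4}\geq\frac{v^{3/4}}{288\sqrt2}\geq\frac1Cv\ln\Big(e+\frac1v\Big),\]
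because $v^{1/4}\ln(e+\frac1v)$ is bounded on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:minimax}]
On every instance, Theorem~\ref{thm:upper} gives regret at most $C_1\rho+\delta$ for each $k$, with a universal constant $C_1$. Taking $\delta=0$ gives the upper bound in part~i. One of the two terms of $\rho$ is at least $\rho/2$, and the corresponding instance of Theorem~\ref{thm:lower} gives the lower bound.

For part~ii, assume that $r\geq2C_1\rho$ and take $\delta=r/2$. The regret is then at most $r$, and (\ref{eqn:delegations}) gives $\ND_\infty\leq\frac N\epsilon(3+2\ln\frac2r)$. Conversely, we have $\mu=1$ and $r\leq288^{-2}$. By (\ref{eqn:lower_delegations}), a policy with Bayesian regret at most $r$ on the second instance delegates, with positive probability, at least $\frac N{12\epsilon}\ln\frac1{288r}\geq\frac N{24\epsilon}\ln\frac1r$ times.
\end{proof}

\begin{thebibliography}{99}

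\bibitem[Audibert and Bubeck(2009)]{Audibert2009}
J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{Auer2002}
P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Azar et~al.(2013)]{Azar2013}
M. G. Azar, A. Lazaric and E. Brunskill. Regret bounds for reinforcement learning with policy advice. In \emph{ECML PKDD}, 2013. arXiv:1305.1027.

\bibitem[Boone and Zhang(2024)]{Boone2024}
V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. In \emph{NeurIPS}, 2024. arXiv:2406.01234.

\bibitem[Cohen and Hutter(2020)]{Cohen2020}
M. K. Cohen and M. Hutter. Pessimism about unknown unknowns inspires conservatism. In \emph{COLT}, 2020.

\bibitem[Ebtekar and Cohen(2026)]{Ebtekar2026}
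A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.

\bibitem[Jaksch et~al.(2010)]{Jaksch2010}
T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Kosoy(2019)]{Kosoy2019}
V. Kosoy. Delegative reinforcement learning: learning to avoid traps with a little help. arXiv:1907.08461, 2019.

\bibitem[Maillard et~al.(2019)]{Maillard2019}
O.-A. Maillard, T. Mann, R. Ortner and S. Mannor. Active roll-outs in MDP with irreversible dynamics. Preprint hal-02177808, 2019.

\bibitem[Plaut et~al.(2026)]{Plaut2026}
B. Plaut, J. Li\'evano-Karim, H. Zhu and S. Russell. Safe learning under irreversible dynamics via asking for help. \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2502.14043.

\bibitem[Puterman(1994)]{Puterman1994}
M. L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

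\bibitem[Sunehag and Hutter(2015)]{Sunehag2015}
P. Sunehag and M. Hutter. Rationality, optimism and guarantees in general reinforcement learning. \emph{Journal of Machine Learning Research}, 16:1345--1390, 2015.

\bibitem[Zamir et~al.(2026)]{Zamir2026}
G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

\bibitem[Zhang and Ji(2019)]{Zhang2019}
Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In \emph{NeurIPS}, 2019. arXiv:1906.05110.

\end{thebibliography}

\end{document}
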